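# When to Trust the Mass: The Closable Share Under Forced Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

When attention is renormalized over $s$ kept keys, the best subset found by Shi and Gu removes only a few percent of the error of keeping the largest weights, and this share stays level as $s$ grows. We ask what the true share converges to, and we answer for rows whose sorted masses decay like $j^{-\alpha}$ with $\alpha>1$. In fixed dimension, if a sink holds the dense output outside the convex hull of the other values, the share converges to an explicit Jensen gap. If the output is interior to the hull of the tail values and differs from their mean, the share tends to one. Greedy swaps attain both limits. For Gaussian values in dimension $d\to\infty$ there is a sharp threshold in the context length at $\log N=d\|p\|_2^2/2$. Below it the share is asymptotic to $(\alpha-1)/(2\alpha d\|p\|_2^2)$, independently of the budget. Above it the optimal error falls to $N^{-(1+o(1))s/d}$ and every optimal set has exponentially small mass, while greedy swaps keep reporting the same small share.

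## 1 Introduction

Sparse attention and KV-cache eviction replace an attention row by its restriction to a few keys, rescaled to sum to one. Shi and Gu [1] call these weights *forced*. They measure the *closable share* $c$, the fraction of the top-mass error that the best subset of the same size removes. Enumeration over a candidate set gives medians of 2 to 5% at budgets up to 32, and a greedy swap rule closes 4 to 13% at budgets 64 to 256. These figures are lower bounds on $c$, and the optimal error is NP-hard to approximate within any factor [1].

A level share is surprising, because a larger budget offers exponentially more subsets in which the dropped values could cancel. It could be a property of the optimum, or it could be a failure of the search. The existing error bounds, constant-factor guarantees and worst-case examples do not distinguish the two (App. C).

We show that both occur, and we locate the boundary between them. In fixed dimension we compute the limit of $c$ for any compactly supported law of the tail values, with no independence assumption (§2). In high dimension we compute $c$ to leading order for Gaussian values, and we find the context length at which it jumps from order $1/d$ to one (§3). All statements concern the exact optimum over all $\binom Ns$ subsets. Our analysis of the swap rule rests on a deterministic inequality that holds on every instance.

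## 2 Operator and Fixed-Dimension Limit

**Definition 2.1 (Terminology).** We follow [1]. Keys $j\in[N]$ have masses $p_j>0$ summing to one and values $v_j\in\mathbb R^d$. Put $\mu=\sum_jp_jv_j$, $x_j=v_j-\mu$ and $D=\max_j\|x_j\|$. A nonempty kept set $A$ has mass $p(A)$, dropped mass $\bar p(A)=1-p(A)$, output $m_A=\sum_{j\in A}p_jv_j/p(A)$, and error
$$\mathrm{es}(A)=\|\mu-m_A\|=\frac{\|g_A\|}{p(A)},\qquad g_A=\sum_{j\in A}p_jx_j=-\sum_{j\notin A}p_jx_j .$$
Let $\mathrm{ES}(s)=\min_{|A|=s}\mathrm{es}(A)$. The top-mass set $A_s^\star$ holds the $s$ heaviest keys, and $\bar m_s=\bar p(A^\star_s)$. The closable share is $c=1-\mathrm{ES}(s)/\mathrm{es}(A_s^\star)$.

A set is *stable* if no swap of one kept key for one dropped key lowers its error. The *balancing selector* starts from $A^\star_s$ and applies the best swap, over all keys, until it reaches a stable set $A_{\rm bal}$. Its share is $c_{\rm bal}=1-\mathrm{es}(A_{\rm bal})/\mathrm{es}(A^\star_s)$.

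**Lemma 2.2 (Scores).** Suppose $\mathrm{es}(A)>0$. Put $u_A=(\mu-m_A)/\mathrm{es}(A)$, $y_k=p_k\langle u_A,v_k-m_A\rangle$ and $y(B)=\sum_{k\in B}y_k$. Every kept set $B$ satisfies
$$y(B)-\frac{\|g_B-g_A\|^2}{2\|g_A\|}\le p(B)\big(\mathrm{es}(A)-\mathrm{es}(B)\big)\le y(B).\tag{1}$$
If $A$ is stable, then for $i\in A$, $j\notin A$ and $|B|=|A|$,
$$y_j-y_i\le\frac{p_i^2\|x_i\|^2+p_j^2\|x_j\|^2}{\|g_A\|},\tag{2}$$
$$p(B)\big(\mathrm{es}(A)-\mathrm{es}(B)\big)\le\frac1{\|g_A\|}\sum_{k\in A\triangle B}p_k^2\|x_k\|^2.\tag{3}$$

**Definition 2.3 (Power-law rows).** Fix $\alpha>1$ and weights $w_1\ge w_2\ge\dots>0$ with $w_j=j^{-\alpha}$ for all but finitely many $j$. Set $p_j=w_j/\sum_{k\le N}w_k$. All limits have $s\to\infty$ and $N/s\to\infty$, so that eventually $A_s^\star=[s]$, and $\bar m_s\sim sp_s/(\alpha-1)$.

The free leading weights allow for attention sinks [2]. For scale, $w_j=j^{-3/2}$ at $N=4096$ comes within $0.03$ of the median dropped masses reported in [1] at each budget from 4 to 256.

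In this section $d$ is fixed and $v_1,v_2,\dots$ is a deterministic sequence. We assume that its empirical distributions converge weakly to a law $\nu$ with compact support $S$, and that all but finitely many $v_j$ lie in $S$. The exceptions are called *sinks*. A bounded stationary ergodic sequence with finitely many terms replaced satisfies this almost surely. Write
$$K=\operatorname{conv}S,\qquad \mu_\infty=\frac{\sum_jw_jv_j}{\sum_jw_j},\qquad X=V-\mu_\infty\ \text{ with } V\sim\nu .$$

**Theorem 2.4 (Limit of the closable share).** We have $\mathrm{es}(A^\star_s)/\bar m_s\to\|\mathbb EX\|$.

**(a)** Suppose that, for some key $j_0$, the point $\mu_\infty$ lies outside the closed convex hull of $\{v_j:j\ne j_0\}$. Put
$$L=\max\Big\{\big(\mathbb E\,\langle u,X\rangle^{1/\alpha}\big)^{\alpha}:\ \|u\|=1,\ \langle u,X\rangle\ge0\text{ a.s.}\Big\}>0 .$$
Then all stable size-$s$ sets with $\mathrm{es}(A)\le\mathrm{es}(A^\star_s)$ have $\mathrm{es}(A)/\bar m_s\to L$. In particular,
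$$\lim c=\lim c_{\rm bal}=1-\frac{L}{\|\mathbb EX\|}.$$

**(b)** Suppose that $\mu_\infty$ is interior to $K$. Then $\mathrm{es}(A_{\rm bal})=o(\bar m_s)$. If also $\mathbb EX\ne0$, then $\lim c=\lim c_{\rm bal}=1$.

With a single sink, the two cases cover every position of $\mu_\infty$ off the boundary of $K$. The proof is in App. A.

**Level share.** Along a direction $u$, dropping key $j$ costs $p_j\langle u,x_j\rangle$. Sorting by this cost preserves the power law and changes only its constant. Top-mass pays the $L^1$ norm of $\langle u,X\rangle$, the best subset pays its $L^{1/\alpha}$ norm, and the budget cancels in the ratio.

By Jensen's inequality, the limit in (a) is positive unless $Y=\langle\mathbb EX,X\rangle$ is constant. If $Y\ge0$, Hölder's inequality $\|Y\|_1^{2\alpha-1}\le\|Y\|_{1/\alpha}\|Y\|_2^{2\alpha-2}$ gives
$$\lim\frac{\mathrm{es}(A^\star_s)}{\mathrm{ES}(s)}\le\Big(1+\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\Big)^{\alpha-1}.$$
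Thus top-mass is nearly optimal when the sink displaces the output by much more than the tail values spread in that direction.

**Example 2.5.** Let $d=1$, $\alpha=2$ and $\nu$ be uniform on $[0,1]$. Choose one sink so that $\mu_\infty=-t$. For $t>0$,
$$\lim c=1-\frac{4\big((1+t)^{3/2}-t^{3/2}\big)^2}{9(t+1/2)} .$$
This is about $0.94\%$ at $t=1$ and tends to $1/9$ as $t\downarrow0$. For $-1/2<t<0$ the limit is $1$, so the share jumps when the output enters the hull.

## 3 Context Length

**Setup.** In high dimension the extent of the hull depends on how many values there are. Keep the masses of Definition 2.3, and let the $v_j$ be independent $\mathcal N(0,I_d/d)$. Put
$$q=\lim\|p\|_2^2=\frac{\sum_jw_j^2}{(\sum_jw_j)^2},$$
so that $1/q$ is the effective number of attended keys. Fix $\varepsilon\in(0,1)$. A size-$s$ set is *shallow* if it contains at least one key of rank at most $e^{(1-\varepsilon)qd/2}$. Let $c_{\rm sh}$ be the share closed by the best shallow set. We write $o_P$ and $O_P$ for orders in probability, and "whp" for probability tending to one.

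**Theorem 3.1 (Sharp threshold).** Let $d\to\infty$ with $s/\sqrt d\to\infty$, $\log s=o(d)$ and $N/s\to\infty$.

**(a)** For every such $N$, we have $\mathrm{es}(A^\star_s)=(\sqrt q+o_P(1))\,\bar m_s$, and both $c_{\rm bal}$ and $c_{\rm sh}$ equal
$$(1+o_P(1))\,\frac{\alpha-1}{2\alpha\,q\,d}.$$

**(b)** If $N\le e^{(1-\varepsilon)qd/2}$, the same formula holds for $c$.

**(c)** If $N\ge e^{(1+\varepsilon)qd/2}$, then
$$\mathrm{ES}(s)=N^{-(1+o_P(1))\,s/d}.$$
Hence $c\to1$ in probability, and whp no optimal set is shallow.

The proof is in App. B. The threshold reflects the geometry of Theorem 2.4. The output has norm about $\sqrt q$, and $N$ Gaussian values reach about $\sqrt{2\log N/d}$ in a given direction.

**Below the threshold.** Parts (a) and (b) reproduce three observations of [1]: the share is small, it is level in the budget, and balancing recovers almost all of it. At fixed $\alpha$ the share is proportional to the effective number of attended keys divided by the head dimension.

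**Above the threshold.** The optimal error is now exponentially small in $s$, at the best rate that counting subsets allows. Optimal sets discard every top-mass key, including the heaviest, and keep total mass $e^{-\Omega(d)}$.

The balancing share is unchanged. Enumeration over a candidate set that adds fewer than $s$ keys to $A^\star_s$ also misses the transition, because all of its subsets are shallow. Both methods can therefore report a small share when the true share is almost one. A different greedy rule, started in the tail, closes almost the whole gap in one pass (Remark B.2).

**Limitations.** The results are asymptotic and concern the reconstruction error of one query. They assume a power-law tail and a value law that does not drift with rank, and §3 also assumes isotropy. We do not treat the boundary of $K$, rows with several sinks that satisfy neither case of Theorem 2.4, or the critical window of Theorem 3.1. For $w_j=j^{-3/2}$ and $d=128$, the formulas give a share of $0.7\%$, which is below the measured medians, and $e^{qd/2}\approx8\cdot10^4$. The second number ignores subexponential factors. We do not claim that any trained head is past the threshold.

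## A Proofs

This appendix contains the proofs for §2.

### A.1 Scores

*Proof of Lemma 2.2.* Since $g_A=-\|g_A\|u_A$,
$$-\langle u_A,g_B\rangle\le\|g_B\|\le\frac{\|g_A\|^2+\|g_B\|^2}{2\|g_A\|}=-\langle u_A,g_B\rangle+\frac{\|g_B-g_A\|^2}{2\|g_A\|}.$$
Substituting $\|g_B\|=p(B)\,\mathrm{es}(B)$ and $-\langle u_A,g_B\rangle=p(B)\,\mathrm{es}(A)-y(B)$ gives (1).

Let $A$ be stable, and let $B$ result from swapping $i$ for $j$. The middle term of (1) is at most zero, and $y(B)=y_j-y_i$ because $y(A)=0$. Together with $\|g_B-g_A\|^2\le2p_i^2\|x_i\|^2+2p_j^2\|x_j\|^2$, this gives (2). For (3), match $A\setminus B$ with $B\setminus A$, sum (2) over the pairs, and use the right side of (1). ∎

### A.2 Counting

Here $D$ is bounded and $\mu\to\mu_\infty$. For $0<a<b$ and continuous $f$,
$$\frac1s\sum_{as<j\le bs}f(j/s,v_j)\to\int_a^b\mathbb Ef(t,V)\,dt.\tag{4}$$
To see this, cut $[a,b]$ into short intervals and take differences of empirical averages on each.

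Ranks above $bs$ carry mass $O(b^{1-\alpha}sp_s)$. Hence (4) gives $-g_{A^\star_s}/(sp_s)\to\mathbb EX/(\alpha-1)$, which proves the first claim of Theorem 2.4.

**Lemma A.1.** Let $Y\ge0$ be continuous on $\mathbb R^d$, and put $\Psi(s)=\min_{|B|=s}\sum_{j\notin B}p_jY(v_j)$. Then $\Psi(s)/\bar m_s\to M^\alpha$, where $M=\mathbb E\,Y(V)^{1/\alpha}$.

*Proof.* Let $\bar Y=\sup_jY(v_j)$. We have
$$\frac{\Psi(s)}{sp_s}=\max_{0\le\tau\le\bar Y}\Big[\frac1s\sum_j\min\Big(\frac{p_j}{p_s}Y(v_j),\tau\Big)-\tau\Big].$$
Indeed, each $\tau$ gives a lower bound. Equality holds when $\tau p_s$ is the $s$-th largest of the numbers $p_jY(v_j)$, which is at most $\bar Yp_s$.

Ranks up to $as$ contribute at most $a\tau$ to the normalized sum, and ranks above $bs$ contribute $O(b^{1-\alpha})$. By (4), the sum therefore tends to
$$\int_0^\infty\mathbb E\min\big(t^{-\alpha}Y(V),\tau\big)\,dt=\frac{\alpha}{\alpha-1}M\tau^{1-1/\alpha}.$$
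The convergence is uniform on $[0,\bar Y]$, since the functions are monotone and the limit is continuous. The limiting maximum is $M^\alpha/(\alpha-1)$, attained at $\tau=M^\alpha\le\bar Y$. ∎

**Lemma A.2.** Suppose that for each $t>0$ the sets $A=A(s)$ drop $O(1)$ keys of mass at least $t\bar m_s$. Then for every $t>0$ and $v\in S$ there are keys $i=i(s)\in A$ with $p_i/\bar m_s\to t$ and $v_i\to v$.

*Proof.* Fix $\eta\in(0,t)$. The ranks with $|p_i/\bar m_s-t|<\eta$ form an interval whose endpoints are asymptotic to two different multiples of $s^{1-1/\alpha}$. The open $\eta$-ball about $v$ has positive $\nu$-measure, so the number of these keys with $\|v_i-v\|<\eta$ tends to infinity. Only $O(1)$ of them are dropped. Now let $\eta\to0$ slowly. ∎

### A.3 The limit

*Proof of Theorem 2.4(a).* Let $A=A(s)$ be stable with $\mathrm{es}(A)\le\mathrm{es}(A_s^\star)$. Both $A_{\rm bal}$ and every optimal set qualify. Call a unit vector $u$ *admissible* if $\langle u,v-\mu_\infty\rangle\ge0$ for all $v\in S$.

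*Dropped mass.* By separation, there are a unit vector $e$ and $\gamma>0$ such that, for large $N$, $\langle e,x_j\rangle\ge\gamma$ for all $j\neq j_0$. Every point of $S$ is a limit of these values, so $e$ is admissible and $L\ge\gamma$. A set without $j_0$ has error at least $\gamma$. Thus eventually $j_0\in A$, and
$$\gamma\bar m_s\le\gamma\,\bar p(A)\le\|g_A\|\le\mathrm{es}(A)=O(\bar m_s).\tag{5}$$
It follows that $p(A)\to1$, that every sink is eventually kept, and that Lemma A.2 applies.

*Lower bound.* For admissible $u$ put $Y(v)=\max(\langle u,v-\mu_\infty\rangle,0)$. All dropped values lie in $S$, so (5) gives
$$\langle u,-g_A\rangle=\sum_{j\notin A}p_jY(v_j)+o(\bar m_s).\tag{6}$$
Lemma A.1 now yields $\liminf\mathrm{es}(A)/\bar m_s\ge L$.

*Direction of the error.* Pass to a subsequence on which $-g_A/\bar m_s\to\rho$. By (5), $\rho\ne0$. Put $u=\rho/\|\rho\|$ and define $Y$ from this $u$. It remains to prove $\|\rho\|\le L$.

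Take any dropped keys $j=j(s)$, and a further subsequence on which $p_j/\bar m_s\to t'\ge0$ and $v_j\to v'\in S$. Swap $j$ with the key supplied by Lemma A.2. The kept mass still tends to one, so stability gives
$$\|\rho+t(v-\mu_\infty)-t'(v'-\mu_\infty)\|\ge\|\rho\|\qquad(t>0,\ v\in S).$$
Some dropped key has rank above $s$, and for it $t'=0$. Letting $t\downarrow0$ then shows that $u$ is admissible. When $t'>0$, taking $v=v'$ and letting $t\to t'$ from both sides shows that $Y(v')=0$. So $t'Y(v')=0$ in every case, and compactness gives
$$\max_{j\notin A}p_jY(v_j)=o(\bar m_s).\tag{7}$$

*Upper bound.* Fix $\eta\in(0,1)$. Let $B$ be a size-$s$ set containing the first $\lfloor\eta s\rfloor$ keys and the $s-\lfloor\eta s\rfloor$ keys of largest $p_jY(v_j)$. By Lemma A.1,
$$\sum_{j\notin B}p_jY(v_j)\le\big((1-\eta)^{1-\alpha}L+o(1)\big)\bar m_s .$$
Match each $j\in B\setminus A$ with an $i\in A\setminus B$. The sum in (6) exceeds this one by the total of $p_jY(v_j)-p_iY(v_i)$ over the pairs.

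There are $O(1/\eta)$ pairs with $p_j>\eta\bar m_s$, and by (7) they contribute at most $o(\bar m_s)$. For the others, note that $u_A\to u$ and $m_A\to\mu_\infty$, so $y_k=p_k(Y(v_k)+o(1))$ uniformly over keys with $v_k\in S$. Then (2) gives
$$p_jY(v_j)-p_iY(v_i)\le o(1)(p_i+p_j)+D^2\,\frac{p_i^2+p_j^2}{\|g_A\|}.$$
The keys $i$ have rank above $\eta s$, so their masses are $o(\bar m_s)$ and sum to $O_\eta(\bar m_s)$. The keys $j$ have masses at most $\eta\bar m_s$, which sum to at most $\|g_A\|/\gamma$. These pairs therefore contribute at most $(D^2\eta/\gamma+o(1))\bar m_s$.

By (6), $\|\rho\|\le(1-\eta)^{1-\alpha}L+O(\eta)$. Let $\eta\to0$. ∎

*Proof of Theorem 2.4(b).* Let $K$ contain the ball of radius $\gamma>0$ about $\mu_\infty$, and put $R=\max_{v\in S}\|v-\mu_\infty\|$. Let $A_k$ be the balancing set after $k$ swaps, held constant after termination. For fixed $k$ it drops at most $k$ keys of $[s]$. So Lemma A.2 applies, and $p(A_k)\ge p_{k+1}$ is bounded away from zero.

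Pass to a subsequence on which $-g_{A_k}/\bar m_s\to\rho$ and $p(A_k)$ converges. If $\rho\ne0$, choose $v\in S$ with $\langle\rho,v-\mu_\infty\rangle\le-\gamma\|\rho\|$, and put $t=\gamma\|\rho\|/R^2$. Swap the key supplied by Lemma A.2 for a dropped key of rank above $s$. The kept mass changes by $o(1)$, and $\rho$ becomes $\rho+t(v-\mu_\infty)$, whose squared norm is at most $(1-\gamma^2/R^2)\|\rho\|^2$. The best swap does at least as well. If $\rho=0$, the error is already $o(\bar m_s)$. Hence
$$\limsup\frac{\mathrm{es}(A_{k+1})}{\bar m_s}\le\sqrt{1-\gamma^2/R^2}\;\limsup\frac{\mathrm{es}(A_k)}{\bar m_s}.$$
Since $\mathrm{es}(A_{\rm bal})\le\mathrm{es}(A_k)$ for every $k$, the claim follows. ∎

## B Context-Length Details

This appendix proves Theorem 3.1. Part (b) follows from (a), since under its hypothesis every set is shallow. Constants may depend on $w$, on $\varepsilon$, and on parameters declared fixed. We write $A^\star=[s]$, and we use that $p_s=e^{-o(d)}$. For a standard normal $Z$ and $x\ge0$, both $\Pr(Z>x)$ and $\mathbb E(Z-x)_+$ are at most $e^{-x^2/2}$.

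### B.1 Scores of the top-mass set

We have $-g_{A^\star}=\sum_kb_kv_k$ with $b_k=p_k(\mathbf 1_{k>s}-\bar m_s)$. Since $\sum_{k>s}p_k^2\le p_s\bar m_s=o(\bar m_s^2)$, we get $\|b\|\sim\sqrt q\,\bar m_s$. The unit vector $\beta=b/\|b\|$ satisfies $|\beta_k|\le C/k$ for all $k$.

Put $\xi=\sum_k\beta_kv_k\sim\mathcal N(0,I_d/d)$. Then $u:=u_{A^\star}=\xi/\|\xi\|$, and
$$\mathrm{es}(A^\star)=\frac{\|b\|\,\|\xi\|}{p(A^\star)}=(\sqrt q+o_P(1))\,\bar m_s .$$

Let $\xi'\sim\mathcal N(0,I_d/d)$ be independent of the values, and put $\tilde v_k=v_k+\beta_k(\xi'-\xi)$. Computing covariances shows that the $\tilde v_k$ are independent $\mathcal N(0,I_d/d)$ and independent of $\xi$. So the variables $Z_k=\sqrt d\,\langle u,\tilde v_k\rangle$ are independent standard normals. The scores of $A^\star$ are
$$y_k=p_k\Big(a+\theta\beta_k+\frac{Z_k}{\sqrt d}\Big),\qquad\theta=\langle u,\xi-\xi'\rangle,\quad a=-\langle u,m_{A^\star}\rangle.\tag{8}$$
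Here $\theta=1+o_P(1)$. Also $a=-\sum_{k\le s}p_k(\theta\beta_k+Z_k/\sqrt d)/p(A^\star)=\sqrt q+o_P(1)$.

Let $\mathcal F$ be the family of shallow sets with error at most $\mathrm{es}(A^\star)$.

**Lemma B.1.** For each fixed $h$, whp every member of $\mathcal F$ contains $[h]$. Consequently $\min_{B\in\mathcal F}p(B)=1-o_P(1)$, and whp $A_{\rm bal}\in\mathcal F$.

*Proof.* We may take $h$ large. Since $\mathrm{es}(A^\star)=o_P(1)$, it suffices to bound the error of shallow sets $B\not\supseteq[h]$ below by a constant.

Suppose first that $B$ meets $[h]$. Then $m_B-\mu=\sum_k\lambda_kv_k$ with $|\lambda_k|\le p_k/p_h$. Also $\|\lambda\|\ge p_h$, because $B$ omits a key of $[h]$. Simultaneously for all such $B$,
$$\mathrm{es}(B)^2\ge p_h^2-p_h^{-2}\sum_{k,l}p_kp_l\,\big|\langle v_k,v_l\rangle-\mathbf 1_{k=l}\big|=p_h^2-O_P(d^{-1/2}).$$

Suppose next that $B$ misses $[h]$. Put $n=e^{(1-\varepsilon)qd/2}$, $\tau=\sqrt{(1-\varepsilon/2)q}$, $\delta=(\sqrt q-\tau)/2$ and $W_k=(-Z_k/\sqrt d-\tau)_+$. For large $h$, (8) shows that whp $y_k\ge p_k(\delta-W_k)$ for all $k>h$.

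Since $ne^{-\tau^2d/2}\to0$, whp $W_k=0$ for all $k\le n$. Moreover,
$$\mathbb E\sum_{k>n}p_kW_k\le Cn^{1-\alpha}e^{-\tau^2d/2}=o(n^{-\alpha}).$$
A shallow set has $p(B)\ge n^{-\alpha}/C$. Hence, uniformly over these $B$,
$$\mathrm{es}(B)\ge\langle u,m_B-\mu\rangle=\frac{y(B)}{p(B)}-\mathrm{es}(A^\star)\ge\delta-o_P(1).$$

This proves the first claim, and the second follows by taking $h$ large. Finally, one improving swap from a set containing $[2]$ leaves a shallow set of smaller error. By induction, whp every balancing iterate is in $\mathcal F$. ∎

### B.2 Shallow sets

*Proof of Theorem 3.1(a).* Put
$$\ell=\frac s{\sqrt d}\to\infty,\qquad t_k=\frac{|k-s|}{\ell},\qquad U=\frac{sp_s}d=\frac{\ell p_s}{\sqrt d},\qquad\Gamma=\frac1{2\alpha\sqrt q}.$$
Since $\Gamma U/(\sqrt q\,\bar m_s)\sim(\alpha-1)/(2\alpha qd)$, we must show that the best shallow set and $A_{\rm bal}$ each lower the error by $(\Gamma+o_P(1))U$. We will use that
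$$U^2+\ell p_s^2=o(U\bar m_s).\tag{9}$$

*Margins.* Let $\epsilon_k=1$ for $k\le s$ and $\epsilon_k=-1$ otherwise. Put $\zeta_k=-\epsilon_kZ_k$ and $e_k=\epsilon_k(y_k-ap_s)$. Since $y(A^\star)=0$, every size-$s$ set has
$$y(B)=-\sum_{k\in B\triangle A^\star}e_k .$$
Fix a large $h$. For $k>h$, (8) reads
$$e_k=p_k\Big(a\Delta_k+\epsilon_k\theta\beta_k-\frac{\zeta_k}{\sqrt d}\Big),\qquad\Delta_k=|1-(k/s)^\alpha|\ge\frac{t_k}{\sqrt d}.$$
For fixed $M\ge1$ it follows that, uniformly over $t_k\le M$,
$$e_k=\frac{p_k}{\sqrt d}\big(\alpha\sqrt q\,t_k-\zeta_k+o_P(1)\big),\qquad p_k=p_s\big(1+O(d^{-1/2})\big).\tag{10}$$
With $\sigma=\sqrt q/4$, we also have whp
$$e_k\ge\frac{p_k}{\sqrt d}(2\sigma t_k-\zeta_k)\qquad\text{for all }k>h\text{ with }t_k\ge1.\tag{11}$$
This holds because whp $a\ge3\sigma$ and $|\theta\beta_k|\le\sigma\Delta_k$. For the second bound, use $\Delta_k\ge1/2$ when $h<k\le s/2$, and $\Delta_k\ge d^{-1/2}\gg1/s$ when $k>s/2$.

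Keys $k\ge s/2$ have $p_k\le2^\alpha p_s$, and keys $k<s/2$ have $t_k>\sqrt d/2$. So for $r\in\{1,2\}$, with $C$ independent of $M$,
$$\sum_{t_k>M}p_k^r\,e^{-\sigma^2t_k^2/2}\le C\ell p_s^r\int_{M-1}^\infty e^{-\sigma^2t^2/2}\,dt+e^{-\sigma^2d/8}.\tag{12}$$

*Ceiling.* Let $G=\sum_{k>h}(-e_k)_+$. By (10) and Chebyshev's inequality, the keys with $t_k\le M$ contribute $(\Gamma_M+o_P(1))U$ to $G$, where
$$\Gamma_M=2\int_0^M\mathbb E(Z-\alpha\sqrt q\,t)_+\,dt\ \longrightarrow\ \frac{\mathbb EZ_+^2}{\alpha\sqrt q}=\Gamma\qquad(M\to\infty).$$
By (11), (12) and Markov's inequality, the contribution of the other keys, divided by $U$, tends to zero in probability as $d\to\infty$ and then $M\to\infty$. Thus $G=(\Gamma+o_P(1))U$.

By Lemma B.1 and (1), whp every $B\in\mathcal F$ satisfies
$$0\le p(B)\big(\mathrm{es}(A^\star)-\mathrm{es}(B)\big)\le G-\sum_{k\in B\triangle A^\star}(e_k)_+.\tag{13}$$
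So no shallow set lowers the error by more than $(\Gamma+o_P(1))U$.

*Attainment.* Fix $M$, and consider the keys with $t_k\le M$ and $\zeta_k>\alpha\sqrt q\,t_k$. Their numbers on the two sides of $s$ differ by $o_P(\ell)$. Remove the excess by a rule depending only on $(Z_k)$, call the remaining set $J$, and let $B=A^\star\triangle J$. This is a shallow set of size $s$.

We have $\sum_{t_k\le M}e_k^2=O_P(\ell p_s^2/d)$, so by Cauchy–Schwarz the removal costs $o_P(U)$. Hence $y(B)=(\Gamma_M+o_P(1))U$.

With $f_k=\epsilon_kp_k\mathbf 1_{k\in J}$,
$$g_{A^\star}-g_B=\sum_kf_k\tilde v_k+\langle f,\beta\rangle(\xi-\xi')-\Big(\sum_kf_k\Big)\mu .$$
We have $|\langle f,\beta\rangle|=O(\ell p_s/s)=O(U)$. Since $J$ has equally many keys on each side of $s$, (10) gives $|\sum_kf_k|=O(U)$. The component of $\sum_kf_k\tilde v_k$ along $u$ is $\sum_kf_kZ_k/\sqrt d=O_P(U)$. Given $u$, the components of the $\tilde v_k$ orthogonal to $u$ are independent of $(Z_k)$, so the orthogonal part has second moment $O(\ell p_s^2)$.

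By (9), $\|g_B-g_{A^\star}\|^2/\|g_{A^\star}\|=o_P(U)$. The left side of (1) now gives $\mathrm{es}(A^\star)-\mathrm{es}(B)\ge(\Gamma_M-o_P(1))U$. Letting $M\to\infty$ proves the formula for $c_{\rm sh}$.

*Balancing.* We first show that, uniformly over $B\in\mathcal F$,
$$\sum_{k\in B\triangle A^\star}p_k^2\|x_k\|^2=O_P(\ell p_s^2+U^2).\tag{14}$$
Call $k$ *irregular* if $t_k\le1$ or $\zeta_k>\sigma t_k$. By (12), the sum of $p_k^2$ over all irregular keys is $O_P(\ell p_s^2)$.

The regular keys of $B\triangle A^\star$ have $e_k\ge\sigma p_kt_k/\sqrt d$ by (11), and their margins sum to at most $G$ by (13). Those with $k\ge s/2$ satisfy $p_k^2\le Cp_s\sqrt d\,e_k$, so their squared masses sum to at most $Cp_s\sqrt d\,G=O_P(\ell p_s^2)$. Those with $k<s/2$ satisfy $p_k\le2e_k/\sigma$, so their squared masses sum to at most $(2G/\sigma)^2=O_P(U^2)$.

Finally, $\|x_k\|^2\le4+2\|\mu\|^2+2(\|v_k\|^2-2)_+$, where $\|\mu\|=O_P(1)$. The chi-square tail bound gives $\mathbb E\sum_kp_k^2(\|v_k\|^2-2)_+=e^{-\Omega(d)}$. This proves (14).

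Now apply (3) with $A=A_{\rm bal}$ and $B$ the best shallow set. Whp both are in $\mathcal F$, and $A\triangle B\subseteq(A\triangle A^\star)\cup(B\triangle A^\star)$. By Lemma B.1 and the ceiling, $\|g_A\|=(\sqrt q+o_P(1))\bar m_s$. So (14) and (9) give $\mathrm{es}(A_{\rm bal})-\mathrm{es}(B)=o_P(U)$. ∎

### B.3 Beyond the threshold

*Proof of Theorem 3.1(c).*

*Lower bound.* Every size-$s$ set omits a key of $[s+1]$. So $m_A-\mu$ is a centered Gaussian with covariance $\sigma_A^2I_d/d$, where $\sigma_A\ge p_{s+1}$. The chi-square lower tail gives $\Pr(\mathrm{es}(A)\le tp_{s+1})\le(\sqrt e\,t)^d$. A union bound over at most $N^s$ sets shows that whp
$$\mathrm{ES}(s)\ge p_{s+1}N^{-s/d}/e=N^{-(1+o(1))s/d}.$$

*Decoupling.* For the upper bound we use only keys of rank above $k_0=\lfloor N/s^2\rfloor$. Given their values, $\mu$ is a translate of $\mu'=\sum_{k\le k_0}p_kv_k\sim\mathcal N(0,(q+o(1))I_d/d)$. The translation has expected norm at most $\bar m_{k_0}=e^{-\Omega(d)}$. So the laws of $(\mu,(v_k)_{k>k_0})$ and $(\mu',(v_k)_{k>k_0})$ are within total variation $O(\sqrt d\,\bar m_{k_0})=o(1)$. We may therefore treat the target $\mu$ as independent of these keys.

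Fix $\tau>0$ with $q<\tau^2<(1+\varepsilon)q$, and put $\delta=(\tau-\sqrt q)/2$ and $R=2\tau+3$. Condition on $\mu$, which whp has $\|\mu\|\le\tau-\delta$.

For a unit vector $u$, a value has $\langle u,v_k\rangle\in[\tau,\tau+1]$ and orthogonal part of norm at most $2$ with probability $e^{-\tau^2d/2-o(d)}$. So any pool of $Ne^{-o(d)}$ unexamined keys contains, with probability $1-\exp(-e^{\Omega(d)})$, a key with
$$\langle u,x_k\rangle\ge\delta,\qquad\|x_k\|\le R.\tag{15}$$

Write $\omega_k=p_k/p_N=(N/k)^\alpha$. Fix $\eta\in(0,q/4)$, put $\lambda=(1-\delta^2/(2R^2))^{1/2}$, and fix an integer $T$ with $\lambda^T\tau\le\eta$. Let $n=s-T$. We choose $T$ keys to offset the mean of $n$ very light keys, and then we choose the light keys.

*First stage.* Start from $z_0=-n\mu$, and put $\rho_i=\lambda^i\tau n$, so that $\|z_0\|\le\rho_0$. For $0\le i<T$, pool $i$ consists of the keys with
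$$\lambda\delta\rho_i/R^2<\omega_k\le\delta\rho_i/R^2 .$$
The pools are disjoint, and their sizes and ranks are of order $Ns^{-1/\alpha}$. Choose a key $k$ from pool $i$ satisfying (15) with $u=-z_i/\|z_i\|$, and set $z_{i+1}=z_i+\omega_kx_k$. Then
$$\|z_{i+1}\|^2\le\|z_i\|^2-2\omega_k\delta\|z_i\|+\omega_k^2R^2 .$$
The right side is convex in $\|z_i\|\in[0,\rho_i]$. Since $\delta/R\le1/4$ and $\lambda\ge1/2$, it is at most $\lambda^2\rho_i^2$ at both endpoints. Thus $\|z_{i+1}\|\le\rho_{i+1}$. Whp we obtain a set $A_1$ of $T$ keys with
$$z_T=\sum_{k\in A_1}\omega_kx_k-n\mu,\qquad\|z_T\|\le\eta n .$$

*Second stage.* Condition on the first stage. Let $Q=\lfloor N/(sd)^2\rfloor$, and split the last $nQ$ keys into $n$ groups of size $Q$. These keys are unexamined and have $\omega_k=1+O(1/(sd^2))$. For a set $B$ with one key from each group, put $H_B=\sum_{k\in B}\omega_kv_k$. Then
$$g_{A_1\cup B}/p_N=H_B+z_T+\Big(n-\sum_{k\in B}\omega_k\Big)\mu .$$
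Let $E_B$ be the event that this vector has norm at most $r=N^{-(1-\eta)n/d}$. On $E_B$ we have $\mathrm{es}(A_1\cup B)\le r$. Let $\mathcal Z$ count the events that occur.

The event $E_B$ places $H_B$ in a ball of radius $r\le1$ whose center is within $O(d^{-2})$ of $-z_T$. For large $d$, all points of this ball have norm at most $2\eta n$. Also $H_B\sim\mathcal N(0,\sigma_B^2I_d/d)$ with $n\le\sigma_B^2=n(1+O(1/(sd^2)))$. The log-densities at corresponding points of two such balls therefore differ by $O(1/d)$, so all $\Pr(E_B)$ agree up to a factor $1+o(1)$.

The ball contains a cube of side $2r/\sqrt d$, which gives $\Pr(E_B)\ge(r/\sqrt{\pi n})^de^{-2\eta^2nd}$. Since $\log Q=\log N-o(d)$ and $\log N\ge qd/2$,
$$\log\mathbb E\mathcal Z\ge n\big(\eta\log N-2\eta^2d-o(d)\big)\to\infty .$$

Suppose $B$ and $B'$ share $k$ keys, where $1\le k<n$. The correlation $\chi$ between corresponding coordinates of $H_B$ and $H_{B'}$ satisfies $0\le\chi\le2k/n$ and $\chi^2\le\sum_{j\in B\cap B'}\omega_j^2/\sigma_B^2$. Hence
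$$\frac1{1-\chi^2}\le1+\frac{2k}{n-k}\le\exp\Big(\frac{4k\log(2n)}n\Big).$$
Let $\phi,\phi'$ be the two vectors rescaled to identity covariance. On the two balls their squared norms are at most $4\eta^2nd$. There, the ratio of their joint density to the product of the marginals is
$$(1-\chi^2)^{-d/2}\exp\Big(\frac{2\chi\langle\phi,\phi'\rangle-\chi^2(\|\phi\|^2+\|\phi'\|^2)}{2(1-\chi^2)}\Big)\le(1-\chi^2)^{-d/2}e^{\chi(\|\phi\|^2+\|\phi'\|^2)/2}\le e^{kd(8\eta^2+o(1))},$$
uniformly in $k$.

Disjoint sets give independent events, and the fraction of ordered pairs sharing $k$ keys is at most $(n/Q)^k$. Therefore
$$\frac{\mathbb E\mathcal Z^2}{(\mathbb E\mathcal Z)^2}\le1+\frac1{\mathbb E\mathcal Z}+(1+o(1))\sum_{k\ge1}\Big(\frac nQ\,e^{d(8\eta^2+o(1))}\Big)^k\to1,$$
because $8\eta^2<q/2$. So whp $\mathcal Z>0$, and $\mathrm{ES}(s)\le N^{-(1-\eta)(s-T)/d}$. Letting $\eta\to0$ proves the rate.

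In particular, $\mathrm{ES}(s)\le e^{-qs/2}$ whp. By part (a), the least error of a shallow set, like the error of $A^\star$, is of order $s^{1-\alpha}$. The remaining claims follow. ∎

**Remark B.2.** The first stage alone closes a $1-o_P(1)$ share in $O(Nd)$ operations. Start from one key with $\omega_k\asymp s^{\alpha+1}$, whose rank exceeds $k_0$, and take $z_0=\omega_kx_k$ and $\rho_0=R\omega_k$. After $T=O(\log s)$ steps we have $\rho_T\le s$. Fill the set with the lightest keys, which add $O_P(s)$ to the norm of the sum. The resulting error is $O_P(s^{-\alpha})=o_P(\bar m_s)$.

## C Related Work

The closable share, the balancing selector and the observations studied here are due to Shi and Gu [1]. The closest positive result is DropKV [5], which gives a constant-factor guarantee for a per-key score under a cone condition. Theorem 2.4(a) also has a one-sided geometric hypothesis, and for power-law rows it identifies the exact limiting ratio and a selector that attains the optimum. In the other direction, Mirzanejad [6] gives four-key instances on which exact singleton ranking is worse than the best pair by an unbounded factor in downstream KL divergence. That paper also derives a one-swap exchange identity and uses swaps as lower bounds on the available improvement. Inequality (3) is a complementary upper bound for the reconstruction error, and Theorem 3.1(c) gives an unbounded gap on typical random instances that persists after balancing.

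Other work controls the error itself. Tzachristas et al. [3] bound it through the dropped mass. Yang and Li [4] show that a log-rank slope above one, which is our condition $\alpha>1$, gives a mass-coverage budget independent of the context length. Attention coresets [7] give worst-case guarantees over many queries. These results do not determine the ratio between top-mass and the best subset of a given row.

Several of our tools are classical. The score in Lemma 2.2 linearizes a ratio as in fractional programming [9], and ranking weighted values by a projection appears in [8]. The $1/\alpha$ moment in Lemma A.1 is a deterministic analogue of Breiman's lemma [10]. Exponential thresholds for random convex hulls go back to Dyer, Füredi and McDiarmid [11]. The first stage of App. B.3 is a matching pursuit [12] with step sizes supplied by the masses, and the second stage adapts the second-moment method for random partitioning and subset sum [13, 14].
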